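# The Price of Black-Box Variables: Optimal Query Complexity of Hybrid First and Zeroth-Order Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box prompt tuning leads to minimax problems in which $d$ variables can be probed only through function values, while the remaining variables admit backpropagation. Hybrid methods estimate the missing gradient and pay a factor $d$ for doing so. We determine when this factor is necessary. For Lipschitz convex-concave objectives with exact evaluations and arbitrarily many white-box variables, the randomized query complexity of reaching accuracy $\epsilon$ is
$$\tilde\Theta\big(\epsilon^{-2}+\min\{d\,\epsilon^{-2},\ d^{3/2}\epsilon^{-1}\}\big),$$
whereas the deterministic complexity is $\tilde\Theta(d\,\epsilon^{-2})$. Thus black-box variables become free, up to logarithms, at $\epsilon=d^{-3/2}$, and only for randomized algorithms. The optimal algorithm learns to predict the missing gradient from the available one and spends queries on its prediction errors. We also give a polynomial-time variant and a guarantee for nonconvex-concave objectives.

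## Introduction

A language model offered through an API can be adapted by tuning a low-dimensional prompt (Sun et al. 2022). Training objectives often contain further variables that lie outside the model, such as thresholds, output layers and dual weights. Their gradients are available, although the gradient of the prompt is not.

Zhang et al. (2025) exploit this structure for imbalanced data. They write AUC maximization as a minimax problem in which the minimizing player controls both a black-box prompt and white-box auxiliary variables. Their method, BPT-FZG, uses finite differences for the former and backpropagation for the latter. They argue that it converges at a rate comparable to its first-order counterpart.

However, their guarantee deteriorates polynomially with the prompt dimension $d$. Even for Lipschitz convex objectives, the standard estimators need $O(d\epsilon^{-2})$ queries, against $O(\epsilon^{-2})$ with full gradients. This leaves a basic question: can a hybrid method attain the first-order query complexity, and what is the least it must pay?

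We answer this question for Lipschitz convex-concave objectives, for every $d$ and all $\epsilon\le1/150$, up to logarithmic factors.

| Accuracy | Randomized | Deterministic |
|---|---|---|
| $\epsilon\ge d^{-1/2}$ | $d\epsilon^{-2}$ | $d\epsilon^{-2}$ |
| $d^{-3/2}\le\epsilon\le d^{-1/2}$ | $d^{3/2}\epsilon^{-1}$ | $d\epsilon^{-2}$ |
| $\epsilon\le d^{-3/2}$ | $\epsilon^{-2}$ | $d\epsilon^{-2}$ |

The answer is not the sum of the two pure complexities. At $\epsilon=1/d$, a purely white-box problem and a purely black-box problem each cost $\tilde\Theta(d^2)$. The hybrid problem costs $\tilde\Theta(d^{5/2})$ with randomization and $\tilde\Theta(d^3)$ without it.

### Main Contributions

- We propose hybrid descent ascent with audited predictions (HDA-AP), which needs $\tilde O(\epsilon^{-2}+d^{3/2}\epsilon^{-1})$ queries for $\epsilon\le d^{-1/2}$.
- We prove matching lower bounds for randomized and deterministic algorithms, without span or precision restrictions. They hold already for minimization.
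- We give a polynomial-time variant whose leading term $O(\epsilon^{-2})$ contains neither $d$ nor logarithms. For weakly convex-concave objectives, we obtain $\tilde O(\epsilon^{-6}+d^{3/2}\epsilon^{-4})$ queries.

## Related Works

### Zeroth-Order and Mixed-Oracle Optimization

Two-point estimators give $O(d\epsilon^{-2})$ queries for Lipschitz convex problems (Shamir 2017), which is optimal for stochastic objectives (Duchi et al. 2015). With exact values and no white-box variables, $\tilde O(d^2)$ queries suffice (Protasov 1996; Lee, Sidford, and Vempala 2018). Kerger (2026) and Zhang et al. (2026) prove near-quadratic lower bounds for deterministic and randomized algorithms, respectively. The latter work also accounts for the first row of our table.

Our hard instances modify Kerger's family, and we borrow his idea of moving all rows in a common direction. We use many more than $d$ pieces and reveal the active piece, obtaining bounds beyond $d^2$.

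Gladin et al. (2021) study mixed oracles for smooth min-min and min-max problems. Their bounds multiply the black-box dimension by an iteration count. Dorn et al. (2026) prove lower bounds on value queries for mixed saddle-point oracles, and Fomin and Gasnikov (2026) study saddle-point problems with a low-dimensional block. Our setting allows nonsmooth coupling between black-box and white-box variables of the same player.

### Online Prediction and Experimental Design

We build on several known tools:

- random audits from label-efficient prediction (Cesa-Bianchi, Lugosi, and Stoltz 2005);
- the Widrow–Hoff analysis (Cesa-Bianchi, Long, and Warmuth 1996);
- optimal design (Kiefer and Wolfowitz 1960) and log-determinant potentials (Zimmert and Lattimore 2022);
- adaptive sparse recovery (Indyk, Price, and Woodruff 2011);
- follow-the-regularized-leader (McMahan 2017).

Control variates for sketched gradients appear in Hanzely, Mishchenko, and Richtárik (2018). The new point is that monotonicity alone makes the missing gradient predictable in the direction of the solution.

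## Methodology

**Notations.** $B_k$ is the Euclidean unit ball in $\mathbb R^k$, $\mathcal P$ denotes projection, and $\|x\|_Q^2=x^\top Qx$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(d/\epsilon)$. The variable $z\in\mathbb R^d$ is black-box, while $u\in\mathbb R^n$ and $\alpha\in\mathbb R^{n'}$ are white-box. We write $v=(z,u)$ and $w=(u,\alpha)$.

### Brief Review of the Hybrid Problem

Let $\mathcal A\subseteq B_{n'}$ be closed and convex with $0\in\mathcal A$. We consider
$$\Phi^*=\min_{v\in B_d\times B_n}\Phi(v),\qquad \Phi(v)=\max_{\alpha\in\mathcal A}f(v,\alpha).\tag{1}$$
A query returns the value of $f$, a subgradient $g^u$ in $u$, and a supergradient $g^\alpha$ in $\alpha$. In BPT-FZG, $z$ is the latent prompt and $u=(a,b)$. That objective is convex-concave when the score is affine in $z$. Partial AUC objectives, which use one threshold per positive example (Zhu et al. 2022), have a large nonsmooth white-box block.

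### Predicting the Missing Gradient

Let $p_t$ be the missing gradient at iteration $t$, and let $q_t=(g^u_t,-g^\alpha_t)$. At a saddle point $(z^*,w^*)$, monotonicity gives
$$\langle p_t,z_t-z^*\rangle+\langle q_t,w_t-w^*\rangle\ge0 .$$
A low-regret method keeps the sum of these terms small, so most of them are small. Hence $\langle p_t,z^*\rangle$ is nearly a fixed linear function of $\big(q_t,\langle p_t,z_t\rangle+\langle q_t,w_t\rangle\big)$. Observing this vector takes only one extra query.

Since $z^*$ is unknown, we maintain a predictor for every candidate direction. Fix a horizon $T\ge\max\{d,4\}$ and put
$$\iota=\log(3dT),\quad \lambda=\frac1{dT},\quad \delta=\frac1{\sqrt d},\quad \Gamma=(361+\iota)d,\quad R=20\iota\sqrt T,\quad \pi=\frac{\sqrt d}{R}.$$
The candidates form the grid $\mathcal N=\lambda\mathbb Z^d\cap B_d$, with $\log|\mathcal N|\le d\iota$.

**Measurements.** We query at $(z_t',w_t)$, where $z_t'$ is uniform in $z_t+[-\lambda,\lambda]^d$. For a step $0<\mu\le1/(2\sqrt d)$, one further query yields
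$$D_t(x)=\frac{\|x\|}{\mu}\Big(f\big(z_t'+\mu x/\|x\|,w_t\big)-f(z_t',w_t)\Big),\qquad D_t(0)=0 .$$
Define the feature vector $\phi_t=(q_t,\ D_t(z_t)+\langle q_t,w_t\rangle)$ and the full estimate $\tilde p_t=(D_t(e_i))_{i\le d}$.

**Audits.** We compute $\tilde p_t$ only when an independent coin $b_t\sim\mathrm{Bernoulli}(\pi)$ equals one. Let $\psi$ clip to $[-\delta,\delta]$. Each $\xi\in\mathcal N$ has a predictor $\theta_t(\xi)$ and a cumulative loss $L_t(\xi)$, both initially zero:
$$\begin{aligned}
\tilde r_t(\xi)&=\langle\tilde p_t,\xi\rangle-\langle\phi_t,\theta_t(\xi)\rangle,&\ell_t(\xi)&=\min\{1,d\,\tilde r_t(\xi)^2\},\\
\theta_{t+1}(\xi)&=\theta_t(\xi)+\tfrac{b_t}{11}\psi(\tilde r_t(\xi))\phi_t,&L_{t+1}(\xi)&=L_t(\xi)+b_t\ell_t(\xi).
\end{aligned}\tag{2}$$

**Design.** We measure along directions that are both predictable and well spread. Let $\mathcal N_t=\{\xi\in\mathcal N:L_t(\xi)\le360d\}$. Among distributions on $\mathcal N_t$, let $\omega_t$ maximize
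$$J_t(\omega)=\log\det M(\omega)+H(\omega)-\mathbb E_\omega L_t,\qquad M(\omega)=\mathbb E_\omega\,\xi\xi^\top,\tag{3}$$
where $H$ is Shannon entropy. Set $M_t=M(\omega_t)$ and $W_t=M_t^{-1}/\Gamma$.

**Sketching.** Let $m$ be the least power of two with $m\ge8\Gamma\log(2d)$. Let $K$ be the least integer with $(13/16)^K\le\delta^2/(m(1+T))^2$. Then $m=O(d\iota^2)$ and $K=O(\iota)$.

The procedure SKETCH estimates $r\in\mathbb R^m$ from signed sums, starting with the block $I=[m]$. For a block with $|I|>1$, it measures $\langle\sigma,r_I\rangle$ for $K$ independent uniform sign vectors $\sigma$. If any result exceeds $\delta$ in absolute value, it recurses on the two halves of $I$. All unsplit blocks are leaves. Finally, for each leaf it draws a fresh $\sigma$, measures $\langle\sigma,r_I\rangle$, and sets $\hat r_I$ to the result times $\sigma$.

### Hybrid Descent Ascent with Audited Predictions

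**Algorithm 1: HDA-AP**

Initialize $w_1=0$ and $Q_0=\sqrt T\,\mathbf I$. For $t=1,\dots,T$:

1. Compute $\omega_t$ and set $Q_t=Q_{t-1}+W_t/\sqrt T$.
2. Set $z_t=\arg\min_{z\in B_d}\sum_{j<t}\langle\hat p_j,z\rangle+\frac12\|z\|_{Q_t}^2$.
3. Draw $z_t'$ and obtain $q_t$ and $\phi_t$.
4. Draw $\xi_1,\dots,\xi_m$ independently from $\omega_t$. Redraw the whole sample until $\hat M=\frac1m\sum_j\xi_j\xi_j^\top\succeq M_t/2$. This uses no queries.
5. Apply SKETCH to $r_j=\langle p_t,\xi_j\rangle-\langle\phi_t,\theta_t(\xi_j)\rangle$, using one evaluation of $D_t$ per signed sum. Set
$$\hat p_t=\hat M^{-1}\frac1m\sum_j\big(\hat r_j+\langle\phi_t,\theta_t(\xi_j)\rangle\big)\xi_j .$$
6. Set $w_{t+1}=\mathcal P_{B_n\times\mathcal A}(w_t-q_t/\sqrt T)$.
7. Draw $b_t$ and apply (2).

**Output:** $\bar v=\frac1T\sum_t(z_t,u_t)$.

## Convergence

We use the following normalized assumptions. All proofs are in the Appendix.

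**Assumption 1.** *Let $\Omega=\{(z,u):\|z\|<2,\|u\|<2\}$. For each $\alpha\in\mathcal A$, $f(\cdot,\alpha)$ is convex and 1-Lipschitz on $\Omega$. For each $v\in\Omega$, $f(v,\cdot)$ is concave and 1-Lipschitz on $\mathcal A$.*

**Assumption 2.** *Queries lie in $\Omega\times\mathcal A$. Values are exact, and $g^u,g^\alpha$ are selected by an arbitrary measurable rule, with norms at most one.*

**Definition 1.** *$N_{\rm rand}(d,\epsilon)$ is the least $N$ such that, for all $n,n',\mathcal A$, some algorithm with at most $N$ queries returns $\hat v\in B_d\times B_n$ satisfying $\Phi(\hat v)-\Phi^*\le\epsilon$ with probability at least $2/3$ on every instance. $N_{\rm det}(d,\epsilon)$ is the analogue for deterministic algorithms. Algorithms may use arbitrary Borel decision rules.*

Four lemmas describe the components of Algorithm 1.

**Lemma 1.** *Almost surely $p_t=\nabla_zf(z_t',w_t)$ exists, and $(p_t,g_t^u)$ is a subgradient of $f(\cdot,\alpha_t)$ at $(z_t',u_t)$. The error $\nu_t=\sup_{\|x\|=1}|D_t(x)-\langle p_t,x\rangle|$ satisfies $\nu_t\le2$ and $\mathbb E\nu_t\le d^2\mu/\lambda$.*

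**Lemma 2.** *For every $\xi\in\mathcal N$, vector $\theta$ and $\tau\le T$,*
$$L_{\tau+1}(\xi)\le11d\|\theta\|^2+2\sqrt d\sum_{t\le\tau}b_t\,|\langle\tilde p_t,\xi\rangle-\langle\phi_t,\theta\rangle| .$$

**Lemma 3.** *The design (3) is well defined, $\|\xi\|_{W_t}\le1$ for all $\xi\in\mathcal N_t$, and $W_t\preceq d\lambda^{-2}\mathbf I$. On every run, $\sum_tb_t\,\mathbb E_{\omega_t}\ell_t\le8d\iota+720d$.*

**Lemma 4.** *Suppose $\|r\|_\infty\le1+T$ and each signed sum is measured with error at most $\nu$. SKETCH returns $\hat r=r+\zeta+e$, where $\mathbb E\zeta=0$ and $\|e\|_\infty\le\nu$. If $\nu\le\delta/2$, then $\mathbb E\zeta\zeta^\top\preceq30\delta^2\mathbf I$, and the expected number of measurements is*
$$O\Big(K+K^2\log m\sum_j\min\{1,dr_j^2\}\Big).$$

Together they give the convergence guarantee.

**Theorem 1.** *Under Assumptions 1 and 2, take $\mu=(3dT)^{-C}$ for a sufficiently large absolute constant $C$. With probability at least $0.8$, Algorithm 1 satisfies*
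$$\Phi(\bar v)-\Phi^*\le\frac{200\,\iota}{\sqrt T}.$$
*Its expected number of queries is $O(\iota T+\iota^7d^{3/2}\sqrt T)$.*

Our main result shows that this is optimal.

**Theorem 2.** *For all $d\ge1$ and $0<\epsilon\le1/150$,*
$$N_{\rm rand}(d,\epsilon)=\tilde\Theta\Big(\frac1{\epsilon^2}+\min\Big\{\frac d{\epsilon^2},\frac{d^{3/2}}{\epsilon}\Big\}\Big),\qquad N_{\rm det}(d,\epsilon)=\tilde\Theta\Big(\frac d{\epsilon^2}\Big).$$
*The lower bounds lose at most one factor of $\log(1/\epsilon)$ and hold without a maximizing player.*

Algorithm 1 stores exponentially many predictors. Linear predictors remove this cost, at the price of a larger second term.

**Proposition 1.** *A variant of Algorithm 1 attains $\mathbb E\Phi(\bar v)-\Phi^*=O(T^{-1/2})$ with $O(T+\iota d^2\sqrt T)$ expected queries. Each iteration uses polynomial-size matrix operations, one projection onto $B_n\times\mathcal A$, and one convex quadratic minimization over $B_d$.*

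For nonconvex objectives we use the same stationarity measure as Zhang et al. (2025), based on the Moreau envelope $\Phi_{1/2}(v)=\min_x\Phi(v+x)+\|x\|^2$.

**Corollary 1.** *Suppose $f(\cdot,\alpha)$ is 1-Lipschitz and 1-weakly convex on $\mathbb R^{d+n}$, $f(v,\cdot)$ is 1-Lipschitz and concave on $\mathcal A$, and the oracle is available on this domain. Given $v_0$ and $\Delta\ge\Phi(v_0)-\inf\Phi$, a point with $\|\nabla\Phi_{1/2}(v)\|\le\epsilon$ can be found with probability at least $2/3$ using*
$$\tilde O\big((1+\Delta\epsilon^{-2})(\epsilon^{-4}+d^{3/2}\epsilon^{-2})\big)$$
*queries. Here $\tilde O$ also hides $\log(2+\Delta)$.*

**Remark 1.** *For $\epsilon\le d^{-3/4}$, this matches the $\tilde O(\epsilon^{-6})$ rate that Rafique et al. (2022) obtain with subgradients in all variables. We do not claim that Corollary 1 is optimal.*

**Remark 2.** *Exact evaluation corresponds to a full pass over a fixed training set. With fresh stochastic samples and two evaluations per sample, the factor $d$ is unavoidable (Duchi et al. 2015).*

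## Conclusion

We have determined the query complexity of Lipschitz convex-concave optimization with hybrid gradients, up to logarithms. Relative to full gradients, $d$ black-box variables cost a factor $d$ deterministically and a factor $\min\{d,1+d^{3/2}\epsilon\}$ with randomization. The saving comes from learning how the missing gradient depends on the available one. Whether the exponent $3/2$ can be attained in polynomial time remains open.

## Appendix

### Proof of Lemma 1

The convex function $g=f(\cdot,w_t)$ is differentiable almost everywhere. By Hahn–Banach, $g^u_t$ extends to a joint subgradient, whose $z$-component must then be $p_t$. Lipschitz continuity gives $\nu_t\le2$.

The remainder $g(z_t'+x)-g(z_t')-\langle p_t,x\rangle$ is convex and nonnegative. With $h=\mu\sqrt d$, the ball $\mu B_d$ lies in the convex hull of the points $\pm he_i$. Hence
$$\mu\nu_t\le\sum_i\big[g(z_t'+he_i)+g(z_t'-he_i)-2g(z_t')\big].$$
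As a function of the $i$-th perturbation coordinate $s$, the $i$-th term has the form $\chi(s)-\chi(s-h)$ with $|\chi|\le h$. Its integral over $[-\lambda,\lambda]$ is at most $2h^2$. Therefore $\mu\,\mathbb E\nu_t\le dh^2/\lambda$. ∎

### Proof of Lemma 2

We have $\|q_t\|^2\le2$, $\|w_t\|^2\le2$ and $|D_t(z_t)|\le1$, so $\|\phi_t\|^2\le11$. Write $\rho_t=\langle\tilde p_t,\xi\rangle-\langle\phi_t,\theta\rangle$ and $\psi_t=\psi(\tilde r_t)$, suppressing $\xi$. On an audit,
$$11\big(\|\theta_{t+1}-\theta\|^2-\|\theta_t-\theta\|^2\big)\le2\psi_t(\rho_t-\tilde r_t)+\psi_t^2\le2\psi_t\rho_t-\psi_t^2,\tag{4}$$
because $\psi_t\tilde r_t\ge\psi_t^2$. Sum over the audits and use $|\psi_t|\le\delta$ and $\ell_t=d\psi_t^2$. ∎

### Proof of Lemma 3

Lemma 2 with $\theta=0$ gives $L_t(\lambda e_i)\le2$, so every $\lambda e_i$ stays in $\mathcal N_t$. Thus $J_t$ has a finite maximum. The entropy term makes the maximizer unique and fully supported. Its optimality condition is
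$$\xi^\top M_t^{-1}\xi-\log\omega_t(\xi)-L_t(\xi)=c\qquad(\xi\in\mathcal N_t).\tag{5}$$
Averaging under $\omega_t$ gives $c=d+H(\omega_t)-\mathbb E_{\omega_t}L_t\le d+d\iota$. Hence $\xi^\top M_t^{-1}\xi\le\Gamma$ on $\mathcal N_t$. Taking $\xi=\lambda e_i$ yields $\operatorname{tr}W_t\le d/\lambda^2$.

By concavity, $\log\det M(\omega)\le\log\det M_t+\mathbb E_\omega\xi^\top M_t^{-1}\xi-d$. Substituting (5) shows that every $\omega$ on $\mathcal N_t$ satisfies
$$J_t(\omega)\le\Psi_t-\mathrm{KL}(\omega\|\omega_t),\qquad\Psi_t:=J_t(\omega_t).$$
Since $\mathcal N_{t+1}\subseteq\mathcal N_t$ and $0\le\ell_t\le1$, the Gibbs variational formula gives
$$\Psi_{t+1}\le\Psi_t+\log\mathbb E_{\omega_t}e^{-b_t\ell_t}\le\Psi_t-\tfrac12b_t\,\mathbb E_{\omega_t}\ell_t .$$
Finally, $\Psi_1\le d\iota$, and the uniform distribution on $\{\lambda e_i\}$ shows $\Psi_{T+1}\ge-3d\iota-360d$. Summing over $t$ proves the last claim. ∎

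### Proof of Lemma 4

Condition on the leaves and define $\zeta_I=\langle\sigma,r_I\rangle\sigma-r_I$ using the final signs. These blocks are independent and centered, and they vanish on singletons. The remaining error is at most $\nu$ per coordinate. The inequality $\mathbb E\langle\sigma,x\rangle^4\le3\|x\|^4$ and Cauchy–Schwarz give $\mathbb E\zeta_I\zeta_I^\top\preceq3\|r_I\|^2\mathbf I$.

Now let $\nu\le\delta/2$. By Paley–Zygmund, $|\langle\sigma,r_I\rangle|>\|r_I\|/2$ with probability at least $3/16$ when $r_I\ne0$. A nonsingleton block with $\|r_I\|>3\delta$ therefore becomes a leaf with probability at most $(13/16)^K$. There are fewer than $m$ nonsingleton blocks, so
$$\mathbb E\zeta\zeta^\top\preceq\big(27\delta^2+3\|r\|^2m(13/16)^K\big)\mathbf I\preceq30\delta^2\mathbf I .$$

A block is split only if one of its true test sums exceeds $\delta/2$ in absolute value. This has probability at most
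$$\min\{1,4Kd\|r_I\|^2\}\le4K\sum_{j\in I}\min\{1,dr_j^2\}.$$
Sum over the $\log_2m$ levels. Each split creates two blocks, and each block costs at most $K+1$ measurements. ∎

### Proof of Theorem 1

By (2), $|\langle\phi_t,\theta_t(\xi)\rangle|\le T$, so Lemma 4 applies in step 5 with $\nu=m\nu_t$. By Lemma 3, all estimates, the matrices $\hat M^{-1}$ and $Q_t^{\pm1}$, and the query counts are bounded by fixed polynomials in $dT$, uniformly in $f$ and $\mu$.

We write $o(1)$ for terms bounded by $\mu\cdot\mathrm{poly}(dT)$. By Lemma 1, this includes the expected effect of all measurement errors and of the events $\{m\nu_t>\delta/2\}$. The choice of $\mu$ makes these terms smaller than any absolute constant needed below.

**Step 1: the estimator.** Let $\mathcal F_t$ be the history through step 3 of iteration $t$. We have
$$\hat p_t-p_t=\hat M^{-1}\frac1m\sum_j(\hat r_j-r_j)\xi_j .$$
By Lemma 4, this equals $\zeta_t$ plus a term of expected norm $o(1)$, where $\mathbb E[\zeta_t\mid\mathcal F_t]=0$. On $\{m\nu_t\le\delta/2\}$,
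$$\mathbb E[\zeta_t\zeta_t^\top\mid\mathcal F_t]\preceq\frac{30}{dm}\,\mathbb E[\hat M^{-1}\mid\mathcal F_t]\preceq\frac{60\Gamma}{dm}W_t\preceq\frac{11}dW_t.\tag{6}$$

**Step 2: regret until elimination.** Fix a saddle point $(z^*,u^*,\alpha^*)$ of (1). Round $z^*$ toward zero to obtain $\xi^*\in\mathcal N$. Let $\tau$ be the last $t\le T$ with $\xi^*\in\mathcal N_t$. The event $\{t\le\tau\}$ is determined before iteration $t$.

Let $F_t$ be the objective in step 2 of the algorithm. Strong convexity gives
$$\min_{B_d}\big(F_t+\langle\hat p_t,\cdot\rangle\big)\ge F_t(z_t)+\langle\hat p_t,z_t\rangle-\tfrac12\|\hat p_t\|^2_{Q_t^{-1}} .$$
Since $F_{t+1}\ge F_t+\langle\hat p_t,\cdot\rangle$ and $F_1(z_1)=0$, telescoping yields
$$\sum_{t\le\tau}\langle\hat p_t,z_t-\xi^*\rangle\le\tfrac12\|\xi^*\|_{Q_\tau}^2+\tfrac12\sum_{t\le T}\|\hat p_t\|_{Q_t^{-1}}^2.\tag{7}$$
Lemma 3 gives $\|\xi^*\|^2_{Q_\tau}\le2\sqrt T$. Also $\|p_t\|^2_{Q_t^{-1}}\le T^{-1/2}$. By concavity of $\log\det$,
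$$\sum_t\operatorname{tr}(Q_t^{-1}W_t)\le\sqrt T\log\frac{\det Q_T}{\det Q_0}\le d\sqrt T\log(1+d\lambda^{-2})\le3d\iota\sqrt T .$$
With (6) and (7), these bounds show that $X=\sum_{t\le\tau}\langle p_t,z_t-\xi^*\rangle$ satisfies
$$\mathbb EX\le(1.5+16.5\iota)\sqrt T+o(1).\tag{8}$$
The standard analysis of projected gradient descent gives, on every run,
$$\sum_{t\le\tau}\langle q_t,w_t-w\rangle\le2\sqrt T\qquad\text{for all }w\in B_n\times\mathcal A.\tag{9}$$

**Step 3: the solution is rarely eliminated.** Both $\|z_t'-z_t\|$ and $\|z^*-\xi^*\|$ are at most $1/T$. Convexity, concavity and Lemma 1 imply, for all $\alpha\in\mathcal A$,
$$f(v_t,\alpha)-f(v^*,\alpha_t)\le\langle p_t,z_t-\xi^*\rangle+\langle q_t,w_t-(u^*,\alpha)\rangle+3/T.\tag{10}$$
The left side is nonnegative at $\alpha=\alpha^*$. Thus
$$s_t:=\langle p_t,z_t-\xi^*\rangle+\langle q_t,w_t-w^*\rangle\ge-3/T .$$
By (8) and (9), using $T\ge4$ and $\iota\ge\log12$,
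$$\sum_{t\le\tau}|s_t|\le Y:=X+2\sqrt T+6,\qquad\mathbb EY\le R.\tag{11}$$

Take $\theta^*=(-w^*,1)$, for which $\|\theta^*\|^2\le3$. Then $\langle\tilde p_t,\xi^*\rangle-\langle\phi_t,\theta^*\rangle$ differs from $-s_t$ by at most $(\sqrt d+1)\nu_t$. Since $b_t$ is independent of $\mathcal F_t$, Lemma 2 gives
$$\mathbb EL_{\tau+1}(\xi^*)\le33d+2\sqrt d\,\pi R+o(1)\le36d .$$
If $\tau<T$, then $L_{\tau+1}(\xi^*)>360d$. Markov's inequality gives $\Pr(\tau<T)\le0.1$. Since $Y\ge0$, it also gives $\Pr(Y>10R)\le0.1$.

Outside these two events, average (10) and use (9), convexity, and $f(v^*,\alpha_t)\le\Phi^*$. This yields $\Phi(\bar v)-\Phi^*\le Y/T\le200\iota/\sqrt T$.

**Step 4: the number of queries.** We use the matrix Chernoff bound (Tropp 2012). It states that the average of $m$ independent positive semidefinite $d\times d$ matrices, each with mean $\mathbf I$ and norm at most $\Gamma$, has an eigenvalue below $1/2$ with probability at most $de^{-m/(8\Gamma)}$.

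Applied to $M_t^{-1/2}\xi_j\xi_j^\top M_t^{-1/2}$, it shows that step 4 accepts with probability at least $1/2$. Conditioning on acceptance therefore at most doubles nonnegative expectations. By Lemma 4, step 5 has expected cost
$$O\big(\iota+\iota^3m\,\mathbb E[\mathbb E_{\omega_t}\ell_t]\big)+o(1).$$
Lemma 3 and the independence of $b_t$ give $\sum_t\mathbb E[\mathbb E_{\omega_t}\ell_t]=O(d\iota/\pi)$. Audits cost $d\pi T$ in expectation. The total is
$$O\big(\iota T+\iota^6d^2/\pi+d\pi T\big)=O\big(\iota T+\iota^7d^{3/2}\sqrt T\big).\qquad∎$$

### Proof of Theorem 2

**Deterministic upper bound.** We first approximate a subgradient of $g=f(\cdot,w)$ near a given point. Along coordinate $j$, consider $2^k+1$ consecutive intervals of length $h_j$, starting at the current point. Their secant slopes are nondecreasing and lie in $[-1,1]$. Bisection, keeping the half with the smaller increase, finds adjacent slopes that differ by at most $\nu=2^{1-k}$. This uses $O(k)$ values.

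Move to the common endpoint of these intervals and record either slope as $\hat p_j$. At any point within $\nu h_j$ of this endpoint, the two secant slopes change by at most $2\nu$. Every subgradient there has $j$-th coordinate within $3\nu$ of $\hat p_j$.

Treat the coordinates in order. Choose the $h_j$ to decrease so fast that all moves after stage $j$ total at most $\nu h_j$, and all moves together total at most $\nu$. Obtain $q$ at the final point. Projected descent ascent with the vectors $(\hat p,q)$ has error $O(T^{-1/2}+\sqrt d\,\nu)$. Hence $N_{\rm det}=O(d\epsilon^{-2}\log(d/\epsilon))$.

**Randomized upper bound.** For $\epsilon\ge d^{-1/2}$, use the preceding method. Otherwise apply Theorem 1 with $T=C'\epsilon^{-2}\log^2(d/\epsilon)$, rounded up, for a large constant $C'$. Stop at ten times the bound on the expected number of queries. The success probability is at least $0.7$.

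**The bound $\Omega(\epsilon^{-2})$.** This is classical (Nemirovski and Yudin 1983), and we recall an argument. Let $k=\lfloor(2\epsilon)^{-2}\rfloor$, $\eta=\epsilon/(2k+2)$, and $f=\max_{i\le k}(u_{j_i}-i\eta)$, with random distinct indices $j_i\in[n]$.

Any query has at most $16/\eta^2$ coordinates of size at least $\eta/2$. If the $t$-th query has $|u_{j_i}|<\eta/2$ for all $i\ge t$, its answer depends only on $j_1,\dots,j_t$. By induction, this condition holds for the first $k$ points with probability tending to one as $n\to\infty$. An output after $k-1$ queries then has value at least $-\epsilon/2$, while $\Phi^*\le-2\epsilon$.

This settles both lower bounds for $d<200$. Assume $d\ge200$ from now on.

**The hard family.** Let $A\in\mathbb R^{k\times d}$ have independent standard Gaussian entries and rows $a_i$. Put $S=\sum_ia_i$, $\beta=6\sqrt{\max\{k,d\}}$, $n=k$, and
$$f_A(z,u)=\frac12\max_{i\le k}\Big\{\frac{\langle a_i,z\rangle}\beta+u_i-\frac1k\sum_ju_j\Big\}.$$
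The oracle uses the least maximizing index. The Gaussian bound $\Pr(\|A\|>\sqrt k+\sqrt d+t)\le e^{-t^2/2}$ gives $\Pr(\|A\|>\beta/2)\le e^{-8}$.

Whenever $\|A\|\le\beta$, the instance is admissible and
$$f_A(z,u)\ge\frac{\langle S,z\rangle}{2\beta k},\qquad\min_{B_d\times B_k} f_A=-\frac{\|S\|}{2\beta k}.\tag{12}$$
Indeed, a maximum is at least the average, and equality holds at $u=-Az/\beta$.

**What the queries reveal.** Fix a deterministic algorithm with $N\ge1$ queries. Let $\Pi$ be its transcript of active indices and values, and let $\bar A=\mathbb E[A\mid\Pi]$. We claim that
$$\mathbb E\|\mathbb E[S\mid\Pi]\|^2=\mathbb E\|\bar A\|_F^2\le4N\log(2k).\tag{13}$$

An answer imposes an equality on the active row and a separate inequality on each other row. By induction, the matrices producing a given transcript form a product set over rows, and the rows are independent given $\Pi$. Their conditional covariances therefore add. Both expectations in (13) equal $kd-\sum_i\mathbb E\operatorname{tr}\operatorname{Cov}(a_i\mid\Pi)$.

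For the inequality, we may assume $N<kd$. Let $U(\Pi)=\bar A/\|\bar A\|_F$, with $0/0=0$, extended to a Borel function of Frobenius norm at most one on all transcripts. For a fixed $\mathbf i\in[k]^N$, run the algorithm while answering query $t$ from piece $i_t$, whether or not that piece is maximal. Call the resulting transcript $\Pi_{\mathbf i}$, and set $X_{\mathbf i}=\langle A,U(\Pi_{\mathbf i})\rangle$.

This variable is the last of $N+1$ adaptively chosen linear measurements of $A$. Orthonormalizing these measurements successively produces independent standard Gaussians. Hence $X_{\mathbf i}^2$ is bounded by a $\chi^2_{N+1}$ variable, and $\mathbb Ee^{X_{\mathbf i}^2/4}\le2^{(N+1)/2}$.

The true transcript is one of the $\Pi_{\mathbf i}$, and $\|\bar A\|_F=\mathbb E[\langle A,U(\Pi)\rangle\mid\Pi]$. Jensen's inequality now proves (13):
$$\mathbb E\|\bar A\|_F^2\le\mathbb E\max_{\mathbf i}X_{\mathbf i}^2\le4\log\big(k^N2^{(N+1)/2}\big)\le4N\log(2k).$$

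**Randomized lower bound.** Take
$$k=\big\lfloor\min\{(120\epsilon)^{-2},\ \sqrt d/(120\epsilon)\}\big\rfloor,$$
so that $2\beta k\epsilon\le0.1\sqrt{kd}$. Fix a seed for which, with probability at least $0.665$ over $A$, we have $\|A\|\le\beta$ and the algorithm succeeds.

By (12), the output then satisfies $-\langle S,\hat z\rangle\ge\|S\|-0.1\sqrt{kd}$. In all cases $-\langle S,\hat z\rangle\ge-\|S\|$. Since $S\sim N(0,k\mathbf I)$, we have $\mathbb E\big|\|S\|-\sqrt{kd}\big|\le\sqrt{2k}\le0.1\sqrt{kd}$. Consequently,
$$\mathbb E\|\mathbb E[S\mid\Pi]\|\ge-\mathbb E\langle S,\hat z\rangle\ge(0.33-0.1-0.1)\sqrt{kd}.$$
By (13), $N\ge kd/(400\log(2k))$, as required.

**Deterministic lower bound.** Take $k=\lfloor(150\epsilon)^{-2}\rfloor$. If $k<120^2d$, the randomized bound already gives the claim. Otherwise add a query at the output, and suppose that the total satisfies $N\le kd/(400\log(2k))$.

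By (13), some column $j$ has $\sum_i\mathbb E\bar A_{ij}^2\le k/100$, and hence $\sum_i\mathbb E|\bar A_{ij}|\le k/10$. Let $A'$ be a conditionally independent copy of $A$ given $\Pi$. Form $A''$ by taking each row from whichever of $A,A'$ has the larger $j$-th entry in that row. By the product property, $A''$ produces the same transcript. Its column sum $Z=\sum_iA''_{ij}$ satisfies
$$\mathbb EZ=\tfrac12\sum_i\mathbb E|A_{ij}-A'_{ij}|\ge\tfrac12\sum_i\mathbb E|A_{ij}-\bar A_{ij}|\ge\tfrac12(0.79-0.1)k\ge k/3 .$$
Also $\mathbb EZ^2\le2k^2$, so Cauchy–Schwarz gives $\Pr(Z\ge k/6)\ge1/72$.

Since $1/72>0.01+2e^{-8}$, some outcome satisfies all of
$$Z\ge k/6,\qquad\|S\|\le10\sqrt{kd}\le k/12,\qquad\|A\|,\|A'\|\le\beta/2 .$$
Then $\|A''\|\le\beta$. The output has the same value under $f_A$ and $f_{A''}$. By (12), its error on $f_{A''}$ is at least
$$\frac{k/6-k/12}{2\beta k}=\frac1{144\sqrt k}>\epsilon ,$$
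a contradiction. ∎

### Proof of Proposition 1

Keep steps 2, 3 and 6 of Algorithm 1, with $Q_t=\sqrt T\,W_t$ and audit probability $\pi=1/(24\sqrt T)$. Start from $\Theta_1=0$ and $W_1=\mathbf I$, and replace (2) and (3) by
$$y_t=\tilde p_t-\Theta_t^\top\phi_t,\qquad\Theta_{t+1}=\Theta_t+\tfrac{b_t}{11}\phi_ty_t^\top,\qquad W_{t+1}=W_t+b_ty_ty_t^\top .$$
Let $\bar p_t$ be the projection of $\Theta_t^\top\phi_t$, in the norm $\|\cdot\|_{W_t^{-1}}$, onto the unit ball of that norm. This ball contains $p_t$. Let $\hat p_t$ be $\bar p_t$ plus the average of $n_0=\lceil\iota d^2/\sqrt T\rceil$ independent copies of
$$\langle p_t-\bar p_t,W_t^{-1/2}\sigma\rangle\,W_t^{1/2}\sigma,$$
each measured with $D_t$. Up to errors of expected size $o(1)$, this estimator is unbiased and
$$\mathbb E\big[\|\hat p_t\|^2_{W_t^{-1}}\mid\mathcal F_t\big]\le1+\frac{4d}{n_0}\min\{1,\|y_t\|^2_{W_t^{-1}}\}.$$

Apply (4) to $\theta_t=\Theta_t\xi$, with $\psi$ the identity. It gives
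$$\|\xi\|^2_{W_{T+1}}\le\|\xi\|^2+22\|\theta\|^2+4\sum_tb_t\rho_t^2 .\tag{14}$$
With $\theta=0$, this shows $W_{T+1}\preceq(1+4dT)\mathbf I$. Each audit increases $\log\det W_t$ by at least $\frac12\min\{1,\|y_t\|^2_{W_t^{-1}}\}$. Therefore
$$\sum_t\mathbb E\|\hat p_t\|^2_{W_t^{-1}}\le T+O\big(d^2\iota/(n_0\pi)\big)+o(1)=O(T).$$

Define $s_t$, $X$ and $Y$ as before, with $\tau=T$. Use (14) with $\xi^*$ and $\theta^*$. Since $|s_t|\le6$, we get $\mathbb E\|\xi^*\|^2_{W_T}\le67+24\pi\,\mathbb EY+o(1)$. Now (7) yields
$$\mathbb EY\le O(\sqrt T)+12\pi\sqrt T\,\mathbb EY=O(\sqrt T)+\tfrac12\mathbb EY .$$
Thus $\mathbb EY=O(\sqrt T)$, and (9) and (10) give the error bound. The expected cost is $T(2+n_0+d\pi)=O(T+\iota d^2\sqrt T)$. ∎

### Proof of Corollary 1

At the current point $v$, the function $\frac17\big(f(v+x,\alpha)+\|x\|^2\big)$ satisfies Assumption 1. The unconstrained minimizer $x^*$ of the 1-strongly convex function $\Phi(v+x)+\|x\|^2$ has norm at most $1/2$, and $\nabla\Phi_{1/2}(v)=-2x^*$.

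Use Theorem 2 to minimize this function to accuracy $\epsilon^2/16$, with $O(\log(2+\Delta\epsilon^{-2}))$ independent repetitions. Estimate $\Phi$ at $v$ and at each candidate $v+x$ to within $\epsilon^2/128$. Each estimate takes $O(\epsilon^{-4})$ supergradient steps in $\alpha$. Move to a candidate whose estimate is lower than that of $v$ by at least $\epsilon^2/32$. If there is none, return $v$.

Every move decreases $\Phi$ by at least $\epsilon^2/64$, so there are at most $1+64\Delta\epsilon^{-2}$ rounds. If $\|\nabla\Phi_{1/2}(v)\|>\epsilon$, strong convexity gives $\Phi(v)-\Phi_{1/2}(v)>\epsilon^2/8$. Any successful repetition then decreases $\Phi$ by more than $\epsilon^2/16$ and triggers a move. A union bound over the rounds completes the proof. ∎
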